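\documentclass[11pt]{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Short proofs of list-size bounds for random linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guruswami, Li, Mosheiff, Resch, Silas and Wootters proved three theorems on the list size of a random linear code over $\F_q$ whose rate is $\eps$ below capacity. We give short, self-contained proofs of all three, with no loss in the parameters. With everything except the block length fixed, the following hold with probability exponentially close to $1$.
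\begin{itemize}
\itemsep=0ex
\item If $q=\ell^t$ with $t\ge2$ and $\eps$ is sufficiently small, list-recovery from input lists of size $\ell$ and a fraction $0\le\rho<1$ of erasures needs output lists of size $\ell^{\Omega((1-\rho)/\eps)}$.
\item If $0<p<1-1/q$, $0<\delta<1$ and $\eps$ is sufficiently small, some Hamming ball of relative radius $p$ contains more than $\floor{h_q(p)/\eps-\delta}$ codewords.
\item If $q=2$ and $0<p<1/2$, any $\floor{h_2(p)/\eps}+2$ codewords have average relative distance greater than $p$ from every word.
\end{itemize}
The two lower bounds use the original bad configurations, but do not invoke the threshold theorem for local properties. The first comes down to counting the solutions of one equation, and the second to a symmetry argument and one entropy estimate. The upper bound follows from a single use of Markov's inequality on the logarithm of a potential function.
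\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{linear code} of length $n$ is a subspace $\cC\subseteq\F_q^n$, and its \emph{rate} is $\dim(\cC)/n$. The code is \emph{$(p,L)$-list-decodable} if every Hamming ball of radius $pn$ holds fewer than $L$ of its elements, the \emph{codewords}. For $0<p<1-1/q$, the supremum of the rates at which this is possible with $L$ independent of $n$ is called the \emph{capacity}. It equals $1-h_q(p)$, where
\[
h_q(p)=p\log_q(q-1)-p\log_qp-(1-p)\log_q(1-p).
\]

\paragraph{Two related notions.}
A code is \emph{$(p,L)$-average-radius list-decodable} if any $L$ distinct codewords have average distance greater than $pn$ from every $z\in\F_q^n$. This implies $(p,L)$-list-decodability. A code is \emph{$(1-\rho,\ell,L)$-list-recoverable from erasures} if it has fewer than $L$ codewords in every box $S_1\times\dots\times S_n\subseteq\F_q^n$ for which at least $(1-\rho)n$ of the sets $S_i$ have size at most $\ell$. Here the capacity is $(1-\rho)(1-\log_q\ell)$.

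\paragraph{The list size near capacity.}
How large must $L$ be for a random linear code whose rate is $\eps$ below capacity? Guruswami, Li, Mosheiff, Resch, Silas and Wootters~\cite{GLM} proved one theorem for each of these three notions. Their lead result is that list-recovery over extension fields can require $L$ exponential in $1/\eps$, although $L=O(\ell/\eps)$ is enough for codes with independent random codewords. The purpose of this paper is to give simpler proofs of their theorems.

\subsection{Contributions}

Theorems~\ref{thm:lr}, \ref{thm:ld} and~\ref{thm:avg} below imply the theorems with the same numbers in~\cite{GLM}, including the exponentially small failure probabilities. Our contribution is the proofs, which rely only on textbook facts about probability and entropy.

\begin{enumerate}
\item[(1)] \textbf{The lower bound for list-recovery.} For $q=\ell^t$ with $t\ge2$, a random linear code fails to be $(1-\rho,\ell,\ell^D)$-list-recoverable from erasures for every positive integer $D<\frac{1-\rho}{12\eps}$.

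The original proof combines the threshold theorem of~\cite{MRRSW} with an entropy bound for every linear image of a row distribution. That bound takes a conditioning step, a collision count, a chain of numerical estimates and a separate argument for $\rho>0$. Our proof uses neither entropy nor the method of types, and treats all $\rho$ at once.

\item[(2)] \textbf{The lower bound for list-decoding.} For fixed $\delta\in(0,1)$ and sufficiently small $\eps$, a random linear code is not $(p,\floor{h_q(p)/\eps-\delta}+1)$-list-decodable. (This is one better than~\cite{GLM}, an improvement due to Silas~\cite{Sil}.)

The original proof handles an arbitrary linear image by Gaussian elimination, a partition of the coordinates, a chain of conditional mutual informations and an estimate with two regimes. We show by symmetry that only the identity map needs to be examined.

\item[(3)] \textbf{The upper bound for binary average-radius list-decoding.} A random binary linear code is $(p,\floor{h_2(p)/\eps}+2)$-average-radius list-decodable.

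The original proof weights codewords by a truncated entropy function, controls a potential at every step through a perturbed recurrence, and recovers the average radius by a concavity argument. Our proof needs none of these three steps.
\end{enumerate}

\subsection{Overview of techniques}

\paragraph{Lower bounds.}
We sample a matrix $M$ whose column span contains a forbidden list. A fixed $d$-dimensional space lies in a random linear code of rate $R$ with probability about $q^{-(1-R)dn}$. If every nonzero space is exponentially less likely than that to lie in the span of $M$, then Chebyshev's inequality puts some outcome of $M$ inside the code. So all we need are upper bounds on the point probabilities $\Pr[MA=Y]$, for matrices $A$ with $d$ independent columns.

For list-recovery without erasures, the rows of $M$ are independent vectors $\alpha u$ with $\alpha\in\F_q^*$ and $u\in\F_\ell^D$. At capacity, a probability of $\ell^{-d}$ per row would exactly break even, and a zero row of $Y$ does at least this well. A nonzero row of $Y$ does better. After a change of basis it is $(1,0,\dots,0)$, so it imposes $d-1$ equations on $u$ and then \emph{determines} $\alpha$. One factor $1/\ell$ thus improves to $1/(q-1)$. A constant fraction of the rows of $Y$ are nonzero, and the resulting exponential gain pays for the factor $q^{\eps dn}$ until $d$ is of order $1/\eps$.

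For list-decoding, the point probabilities are governed by the entropy of a space of linear forms in independent noise symbols. We must find the space with the least entropy per dimension. By submodularity there is a unique largest such space, and so it is invariant under permutations of the symbols. This leads quickly to the conclusion that it is the whole space.

\paragraph{Upper bounds.}
We weight a word by its probability under the binary symmetric channel, suitably scaled. The average weight is then known exactly, and a product of weights depends only on a sum of distances, which is what the average radius measures. The resulting potential squares in expectation when a generator is added to the code. Hence its logarithm at most doubles in expectation, and we can wait until the last step to apply Markov's inequality.

\subsection{Related work}

\paragraph{Lower bounds for random linear codes.}
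The second moment method was applied to list sizes by Guruswami and Narayanan~\cite{GN}, and to all local properties by Mosheiff, Resch, Ron-Zewi, Silas and Wootters~\cite{MRRSW}; see~\cite{KLMS} for a more recent threshold theory. Our Lemma~\ref{lem:spread} is a weighted form of the calculation in~\cite{MRRSW}. Its hypothesis is modelled on spread measures for set systems~\cite{FKNP,MNSZ}. Both bad configurations come from~\cite{GLM} (we translate the second so that it contains $0$), as does the use of Fano's inequality in Section~\ref{sec:ld}. Resch and Yuan~\cite{RY} extended the entropy approach of~\cite{GLM} to list-recovery from errors. The step from submodularity to an invariant extremal subspace is a standard device, familiar from Harder--Narasimhan filtrations~\cite{HN}.

\paragraph{Lower bounds for all linear codes.}
Li and Shagrithaya~\cite{LS} showed by a short argument that every linear code of rate $R$ needs lists of size $\ell^{\Omega(R/\eps)}$ for list-recovery from a fraction $1-R-\eps$ of errors. Their gap is measured from the large-alphabet capacity, so this does not give Theorem~\ref{thm:lr}. In that theorem $1-R-\rho$ stays above $(1-\rho)/t$ as $\eps\to0$.

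\paragraph{Upper bounds for random linear codes.}
The squaring potential is due to Guruswami, H{\aa}stad, Sudan and Zuckerman~\cite{GHSZ}. Li and Wootters~\cite{LW} made it work with high probability, and~\cite{GLM} added weights that depend on the distance. We keep their framework, including the use of invariance under translation by codewords. Jaber, Kumar and Zuckerman~\cite{JKZ} proved tail bounds for such potentials in the context of linear hashing, and Lemma~\ref{lem:potential} is a bound of the same kind.

For fixed $q$ and $p$, Yuan and Zhu~\cite{YZ} and Silas~\cite{Sil} recently proved the upper bound $h_q(p)/\eps+O_{p,q}(1)$ for list-decoding, and Guruswami, Li and Singhal~\cite{GLS} proved $O_{p,q}(1/\eps)$ for the average-radius version. We cite \cite{KLMS,Sil,YZ} for context, and have not compared our arguments with the proofs given there.

\subsection{Discussion and open problems}

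\begin{itemize}
\item We chose the constant $12$ in Theorem~\ref{thm:lr} for ease of proof. A more substantial question, which our argument does not address, is whether a bound exponential in $1/\eps$ holds for \emph{every} linear code when $q=\ell^t$ is fixed and $\rho=0$.
\item Section~\ref{sec:avg} needs $q=2$, because only then are all the points of a random affine line independent. The statement itself also needs it: for each $q\ge3$, the leading constant for average-radius list-decoding exceeds $h_q(p)$ for some $p$~\cite{YZ}.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and proves the second moment lemma. Sections~\ref{sec:lr}, \ref{sec:ld} and~\ref{sec:avg} prove results (1), (2) and (3), and can be read independently of one another.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
All parameters other than $n$ are fixed and $n$ is sufficiently large. Unless we say otherwise, implied constants may depend on the fixed parameters. We write $|x|$ for the number of nonzero entries of a vector $x$, and $H_q$ for Shannon entropy in base $q$. For a matrix $M$, the notation $M\subseteq\cC$ means that $\cC$ contains its column span.

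\paragraph{The model.}
Let $R\in(0,1)$, $r=\ceil{(1-R)n}$ and $k=n-r$. A \emph{random linear code of rate $R$} is the kernel $\cC$ of a uniformly random $r\times n$ matrix over $\F_q$. For every fixed subspace $W\subseteq\F_q^n$,
\begin{equation}\label{eq:contain}
\Pr[W\subseteq\cC]=q^{-r\dim W}.
\end{equation}
One could instead take the span of $k$ independent uniform vectors. In either model the defining matrix has full rank with probability $1-q^{-\Omega(n)}$, and given this the code is a uniform $k$-dimensional subspace. Our theorems therefore do not depend on which of these three models is used.

\paragraph{A second moment lemma.}
Both lower bounds will check the following condition.

\begin{definition}[Spread matrices]
Fix $D\ge1$. A random matrix $M\in\F_q^{n\times D}$, defined for all large $n$, is \emph{spread at rate $R$} if it always has rank $D$ and there is a constant $\eta>0$ such that, for large $n$,
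\[
\Pr[MA=Y]\le q^{-(1-R)dn-\eta n}
\]
for all $1\le d\le D$, all $A\in\F_q^{D\times d}$ of rank $d$, and all $Y\in\F_q^{n\times d}$.
\end{definition}

\begin{lemma}\label{lem:spread}
If $M$ is spread at rate $R$, then with probability $1-q^{-\Omega(n)}$ a random linear code of rate $R$ contains some matrix in the support of $M$.
\end{lemma}

\begin{proof}
Let $V$ be the column span of $M$, and let $V'$ be an independent copy of $V$. A nonzero subspace $W$, with a basis given by the columns of $Y$, lies in $V$ only if $MA=Y$ for some $A$ of rank $\dim W$. There are at most $q^{D^2}$ choices of $A$, so
\[
q^{r\dim W}\Pr[W\subseteq V]=O(q^{-\eta n}).
\]
Consider $Z=q^{rD}\Pr_V[V\subseteq\cC]$, a function of the code $\cC$. By~\eqref{eq:contain} we have $\E Z=1$ and
\begin{align*}
\E Z^2&=\E_{V,V'}q^{2rD-r\dim(V+V')}=\E_{V,V'}q^{r\dim(V\cap V')}\\
&\le1+\E_{V'}\sum_{0\ne W\subseteq V'}q^{r\dim W}\Pr_V[W\subseteq V]=1+O(q^{-\eta n}),
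\end{align*}
since $V'$ has at most $q^{D^2}$ subspaces $W$. Chebyshev's inequality gives $\Pr[Z=0]=O(q^{-\eta n})$.
\end{proof}

\section{Lower bounds for list-recovery with erasures}\label{sec:lr}

\begin{theorem}\label{thm:lr}
Let $\ell$ be a prime power, $t\ge2$ an integer, $q=\ell^t$ and $0\le\rho<1$. Let $\eps>0$ be such that $R=(1-\rho)(1-1/t)-\eps$ is positive, and let $D$ be a positive integer with $D<\frac{1-\rho}{12\eps}$. With probability $1-q^{-\Omega(n)}$, a random linear code in $\F_q^n$ of rate $R$ is not $(1-\rho,\ell,\ell^D)$-list-recoverable from erasures.
\end{theorem}

Theorem~3.1 of~\cite{GLM} is the case $\eps\le\frac{1-\rho}{20t}$ and $D=\ceil{\frac{1-\rho}{20\eps}}$. It is covered because then $\eps D\le(1-\rho)\left(\frac1{20}+\frac1{40}\right)<\frac{1-\rho}{12}$.

\subsection{Proof of Theorem~\ref{thm:lr}}

Put $m=\ceil{(1-\rho)n}$, and regard $\F_\ell$ as a subfield of $\F_q$.

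\begin{definition}[The random matrix for list-recovery]
The matrix $M\in\F_q^{n\times D}$ has independent rows. For $i\le m$, row $i$ is $\alpha_iu_i$, with $(\alpha_i,u_i)$ uniform in $\F_q^*\times\F_\ell^D$. The other rows are uniform in $\F_q^D$. Let $G$ be the event that, for every nonzero $a\in\F_q^D$, at least $m/3$ of the first $m$ entries of $Ma$ are nonzero.
\end{definition}

Note that $M$ has rank $D$ whenever $G$ holds.

\begin{proposition}[$M$ is bad]\label{prop:lr}
If $G$ holds and $M\subseteq\cC$, then $\cC$ is not $(1-\rho,\ell,\ell^D)$-list-recoverable from erasures.
\end{proposition}

\begin{proof}
The $\ell^D$ codewords $Mv$ with $v\in\F_\ell^D$ are distinct, and they all lie in the box $\alpha_1\F_\ell\times\dots\times\alpha_m\F_\ell\times\F_q^{n-m}$.
\end{proof}

\begin{lemma}[$M$ is spread]\label{lem:lr}
We have $\Pr[G]\ge1/2$, and $M$ conditioned on $G$ is spread at rate $R$.
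\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lr}, assuming Lemma~\ref{lem:lr}]
By Lemma~\ref{lem:spread}, with probability $1-q^{-\Omega(n)}$ the code contains an outcome of $M$ that satisfies $G$. Now apply Proposition~\ref{prop:lr}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lr}}

We start with a single row.

\begin{lemma}\label{lem:row}
Let $A\in\F_q^{D\times d}$ have rank $d$, let $y\in\F_q^d$, and let $(\alpha,u)$ be uniform in $\F_q^*\times\F_\ell^D$. Then
\[
\Pr[\alpha uA=y]\le
\begin{cases}
\ell^{-d}&\text{if }y=0,\\
\ell^{-d}q^{-1/4}&\text{if }y\ne0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Choose $d$ linearly independent rows of $A$. The equation $uA=0$ determines the corresponding $d$ entries of $u$ from the others, so it holds with probability at most $\ell^{-d}$.

If $y\ne0$, multiply $A$ and $y$ on the right by an invertible matrix to make $y=(1,0,\dots,0)$. Then $u$ must annihilate the last $d-1$ columns of $A$, which by the first case has probability at most $\ell^{-(d-1)}$. Given $u$, at most one $\alpha$ makes the first entry equal to $1$. So the probability is at most $\ell^{-d}\cdot\frac{\ell}{q-1}$. Finally, $\ell\le q^{1/2}$ and $q-1\ge q^{3/4}$, because $t\ge2$ and $q\ge4$.
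\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lr}]
For fixed $a\ne0$, the first $m$ entries of $Ma$ are independent. By Lemma~\ref{lem:row} with $d=1$, each is nonzero with probability at least $1/2$. The law of large numbers and a union bound over the $q^D-1$ choices of $a$ give $\Pr[G]\ge1/2$.

Now fix $A\in\F_q^{D\times d}$ of rank $d\ge1$, and fix $Y$. We may assume that at least $m/3$ of the first $m$ rows of $Y$ are nonzero, since otherwise $G$ rules out $MA=Y$. Each of the last $n-m$ rows of $MA$ is uniform in $\F_q^d$. Multiplying over the independent rows and using Lemma~\ref{lem:row},
\[
\Pr[MA=Y\mid G]\le2\Pr[MA=Y]\le2\,q^{-d(n-m)}\,\ell^{-dm}\,q^{-m/12}.
\]
We have $\ell=q^{1/t}$ and $(n-m)+m/t=(1-R-\eps)n+O(1)$. So the right side is at most
\[
q^{-(1-R)dn}\cdot q^{-\left(\frac{1-\rho}{12}-\eps D\right)n+O(1)},
\]
and $\frac{1-\rho}{12}-\eps D$ is a positive constant.
\end{proof}

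\section{Lower bounds for list-decoding with errors}\label{sec:ld}

\begin{theorem}\label{thm:ld}
Let $q$ be a prime power, $0<p<1-1/q$ and $0<\delta<1$. Let $\eps>0$ be sufficiently small in terms of $p,q,\delta$, and put $D=\floor{h_q(p)/\eps-\delta}$. With probability $1-q^{-\Omega(n)}$, a random linear code in $\F_q^n$ of rate $R=1-h_q(p)-\eps$ is not $(p,D+1)$-list-decodable, and hence not $(p,D)$-list-decodable.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:ld}}

Write $h=h_q(p)$. Let $U=(U_0,\dots,U_D)$ have independent entries in $\F_q$, each equal to $0$ with probability $1-p$ and otherwise uniform in $\F_q^*$. Thus $H_q(U_j)=h$. Set
\[
X=(U_1-U_0,\dots,U_D-U_0).
\]

\begin{definition}[The random matrix for list-decoding]
Take $\floor{n\Pr[U=u]}$ copies of each row vector $u\in\F_q^{D+1}$, add zero rows to reach a total of $n$, and put the rows in uniformly random order. Call the columns of the resulting matrix $E_0,\dots,E_D$. Let $M$ be the matrix with columns $E_1-E_0,\dots,E_D-E_0$.
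\end{definition}

For large $n$, every vector of $\F_q^D$ occurs as a row of $M$, so $M$ has rank $D$.

\begin{proposition}[$M$ is bad]\label{prop:ld}
If $M\subseteq\cC$, then $\cC$ is not $(p,D+1)$-list-decodable.
\end{proposition}

\begin{proof}
Since we rounded down, $|E_j|\le pn$ for all $j$. So the $D+1$ distinct codewords $E_j-E_0$, for $0\le j\le D$, lie within distance $pn$ of $-E_0$.
\end{proof}

\begin{lemma}[$M$ is spread]\label{lem:ld}
If $\eps$ is sufficiently small in terms of $p,q,\delta$, then $M$ is spread at rate $R$.
\end{lemma}

Theorem~\ref{thm:ld} follows by combining Lemma~\ref{lem:ld}, Lemma~\ref{lem:spread} and Proposition~\ref{prop:ld}.

\subsection{Proof of Lemma~\ref{lem:ld}}

We first show that no linear image of $X$ has less entropy per dimension than $X$ itself.

\begin{lemma}\label{lem:sym}
If $A\in\F_q^{D\times d}$ has rank $d\ge1$, then $H_q(XA)\ge\frac dD\,H_q(X)$.
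\end{lemma}

\begin{proof}
Let $K\subseteq\F_q^{D+1}$ be the $D$-dimensional space spanned by the differences $e_i-e_j$ of standard basis vectors. For a subspace $W\subseteq K$, let $f(W)$ be the joint entropy, in base $q$, of the forms $\langle a,U\rangle$ with $a\in W$. Then $H_q(X)=f(K)$, and $H_q(XA)=f(W)$ for some $W$ of dimension $d$. Subadditivity of entropy, conditioned on the forms in $W\cap W'$, gives
\[
f(W+W')+f(W\cap W')\le f(W)+f(W').
\]

Let $\gamma$ be the minimum of $f(W)/\dim W$ over nonzero $W\subseteq K$, and call $W$ \emph{tight} if $f(W)=\gamma\dim W$. We must show that $K$ is tight. The nonnegative function $f-\gamma\dim$ also satisfies the displayed inequality, so a sum of tight spaces is tight. Hence there is a tight space $T\ne0$ that contains all the others. Permuting coordinates preserves $f$, and therefore preserves $T$.

We claim that $T$ contains $e_i-e_j$ for some $i\ne j$. If some $a\in T$ has $a_i\ne a_j$, swap these two entries and subtract the result from $a$; this gives $(a_i-a_j)(e_i-e_j)\in T$. Otherwise $T$ is spanned by the all-ones vector. Conditioning on $U_2,\dots,U_D$, and using that $-U_1$ is distributed as $U_1$, we then get
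\[
\gamma=H_q(U_0+\dots+U_D)\ge H_q(U_0+U_1)=H_q(U_0-U_1).
\]
So the span of $e_0-e_1$ is tight and lies in $T$. This proves the claim. By symmetry $T$ contains every $e_i-e_j$, and so $T=K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ld}]
Given $U_0$, the entries of $X$ are independent. Each equals $-U_0$ with probability $1-p>1/q$, and equals any other given symbol with probability $p/(q-1)<1/q$. By Hoeffding's inequality, the most frequent entry of $X$ is $-U_0$ except with some probability $\beta\le qe^{-cD}$, where $c>0$ depends only on $p$ and $q$. Fano's inequality gives $H_q(U_0\mid X)\le h_q(\beta)$. This decays exponentially in $D$, so it is less than $\delta h/(D+\delta)$ once $\eps$ is small enough. As $(U_0,X)$ and $U$ determine each other,
\[
\frac{H_q(X)}{D}=\frac{(D+1)h-H_q(U_0\mid X)}{D}>h+\frac{h}{D+\delta}\ge h+\eps=1-R.
\]

Now fix $A\in\F_q^{D\times d}$ of rank $d\ge1$. The matrix $MA$ is uniform over the row rearrangements of a fixed matrix in which each $y\in\F_q^d$ occurs $n\Pr[XA=y]+O(1)$ times. The number of rearrangements is a multinomial coefficient, equal to $q^{nH_q(XA)+O(\log n)}$ by Stirling's formula. So for every $Y$, Lemma~\ref{lem:sym} gives
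\[
\Pr[MA=Y]\le q^{-dnH_q(X)/D+O(\log n)}\le q^{-(1-R)dn-\Omega(n)}.\qedhere
\]
\end{proof}

\section{Upper bounds for average-radius list-decoding over $\F_2$}\label{sec:avg}

\begin{theorem}\label{thm:avg}
Let $0<p<1/2$, $0<\eps<1-h_2(p)$ and $L=\floor{h_2(p)/\eps}+2$. With probability $1-2^{-\Omega(n)}$, a random linear code in $\F_2^n$ of rate $1-h_2(p)-\eps$ is $(p,L)$-average-radius list-decodable.
\end{theorem}

\subsection{The potential function}

Write $h=h_2(p)$. Since $L\eps>h+\eps$, we can fix $\theta$ with $(h+\eps)/L<\theta<\eps$. For $x\in\F_2^n$ define
\begin{equation}\label{eq:w}
w(x)=2^{(h+\theta)n}\,p^{|x|}(1-p)^{n-|x|}=2^{\theta n}\left(\frac{1-p}{p}\right)^{pn-|x|}.
\end{equation}
As explained in Section~\ref{sec:prelim}, we may take $\cC$ to be the span of independent uniform vectors $b_1,\dots,b_k$, where $k=\floor{(1-h-\eps)n}$. Set
\[
F_0(x)=1+w(x),\qquad F_i(x)=F_{i-1}(x)\,F_{i-1}(x+b_i),\qquad S_i=2^{-n}\sum_{x\in\F_2^n}F_i(x).
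\]

\begin{lemma}\label{lem:potential}
$\Pr[S_k\ge e]\le2^{-(\eps-\theta)n}$.
\end{lemma}

\begin{proof}
The first expression in~\eqref{eq:w} gives $S_0=1+2^{(h+\theta-1)n}$. If $x$ and $b_i$ are independent and uniform, then so are $x$ and $x+b_i$. Hence $\E[S_i\mid b_1,\dots,b_{i-1}]=S_{i-1}^2$, and Jensen's inequality gives $\E\ln S_i\le2\E\ln S_{i-1}$. Therefore
\[
\E\ln S_k\le2^k\ln S_0\le2^{k+(h+\theta-1)n}\le2^{-(\eps-\theta)n}.
\]
Since $\ln S_k\ge0$, the lemma follows from Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

With probability $1-2^{-\Omega(n)}$, the vectors $b_1,\dots,b_k$ are linearly independent and $S_k<e$. Assume both. Then
\[
F_k(x)=\prod_{c\in\cC}\bigl(1+w(x+c)\bigr),
\]
so $F_k$ is constant on each coset of $\cC$. Suppose that distinct codewords $c_1,\dots,c_L$ have average distance at most $pn$ from some $z$. Since $p<1/2$, the second expression in~\eqref{eq:w} gives
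\[
F_k(z)\ge\prod_{j=1}^Lw(z+c_j)\ge2^{\theta Ln}.
\]
Summing over the $2^k$ points of $z+\cC$, we get $S_k\ge2^{k-n+\theta Ln}\ge2^{(\theta L-h-\eps)n-1}$. By the choice of $\theta$ this exceeds $e$ for large $n$, a contradiction. \qed

\end{document}
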